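# Topology Reconstruction of Consensus Networks: How Small Can the Rank of the Gramian Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One state trajectory determines a consensus network if its Gramian is nonsingular. Van Waarde, Tesi and Camlibel showed on a four-node example that positivity of the weights can compensate for one unexcited mode. We study how far the rank of the Gramian can drop. We prove that every connected graph of maximum degree $\Delta$ has a nonempty open set of positive weights for which a suitably chosen trajectory of rank at most $5\Delta$ determines the network among all undirected consensus networks on the same nodes. This bound is independent of the number of nodes $n$, and its order in $\Delta$ is optimal. We also show that, for $2\le r\le n-2$, the largest number of edges in a network determined by a trajectory of rank $r$ is exactly $rn-\binom{r+1}{2}-1$.

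## I. Introduction

Consensus dynamics are a basic model for coordination in sensor networks and vehicle formations [2]. When the links of such a network are unknown, one may try to infer them from the motion of the nodes. How rich this motion must be is a central question in network reconstruction [3].

Van Waarde, Tesi and Camlibel [1] studied reconstruction from a single free trajectory. They proved that it is possible exactly when a constrained Lyapunov equation, built from the Gramian of the trajectory, has a unique solution. For arbitrary symmetric state matrices, this requires the Gramian to have full rank $n$. For Laplacians, they gave a four-node star that can be reconstructed although one decaying mode is not excited. Their results leave open how many modes can be dispensed with.

Related work falls into two groups. The first concerns the number of experiments. Without sparsity assumptions, $n-1$ measurements are needed in the worst case for diffusively coupled networks [4] and electrical grids [5]. In contrast, a nonnegative vector with $k$ nonzero entries is determined by $2k+1$ linear measurements taken from a neighborly polytope [8]. That result requires freedom in choosing the measurements. A free trajectory of low rank is confined to the span of a few eigenvectors of the unknown network itself.

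The second group concerns eigenvectors. The paper [6] gives sufficient conditions for recovering a sparsest graph from an incomplete eigenbasis. The paper [7] describes the reweighted subgraphs of a known graph that share its first eigenpairs. Every polytope, in particular a neighborly one, arises from the eigenvectors of some weighted graph [9], but the construction yields dense graphs. We are not aware of an earlier bound, independent of $n$, on the number of modes needed for a prescribed sparse topology.

In this note we study the smallest Gramian rank $\rho(G)$ at which reconstruction is possible, over all positive weights on a graph $G$ and all initial states. The reconstruction itself uses no knowledge of $G$. We make three contributions.

1. We determine the maximum number of edges that can be reconstructed at rank $r$, for $2\le r\le n-2$.
2. We show that $k/2<\rho(G)\le 2k+2$ if $G$ has a Hamiltonian path and degeneracy $k$.
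3. As our main result, we prove $\rho(G)\le5\Delta$ for every connected graph of maximum degree $\Delta$. For each $\Delta\ge2$ and $n>\Delta$, some such graph has $\rho(G)\ge\Delta$.

Section II collects preliminaries and Section III states the problem. Section IV treats lower bounds and Section V upper bounds. An example is given in Section VI, and Section VII concludes.

## II. Preliminaries

We write $\mathbf 1$ for the all-ones vector and $e_j$ for a standard basis vector. The symbol $\perp$ refers to the standard inner product.

### A. Preliminaries on graphs

Graphs $G=(V,E)$ are simple and undirected. The set $\mathcal N[u]$ consists of the node $u$ and its neighbors. The *degeneracy* of $G$ is the least $k$ such that every nonempty induced subgraph has a node of degree at most $k$. The set of Laplacians of $G$ with positive edge weights is denoted by $\mathcal L(G)$. If $G$ is connected, the matrices with simple eigenvalues form an open dense subset of $\mathcal L(G)$ [12, Thm. 3.1].

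In the proofs we also use graphs with positive node masses, collected in a diagonal matrix $M$. The *operator* of such a graph is $M^{-1}L$, which is self-adjoint for the inner product $f^\top Mg$. When a node set $C$ is contracted to one node, we add its masses and add the weights of parallel edges. The operator of the contracted graph is then the compression of $M^{-1}L$ to the vectors that are constant on $C$.

### B. Preliminaries on perturbations

A *spectral subspace* of a self-adjoint operator is a sum of eigenspaces. Subspaces converge if their orthogonal projectors do. We use three standard facts.

**(P1)** If the kernel of a linear map meets a closed cone only in $0$, then the same holds for all nearby maps. This follows from compactness of the unit sphere.

**(P2)** If self-adjoint operators converge to $A$, then each spectral subspace of $A$ is the limit of their spectral subspaces for the corresponding eigenvalues [11, Ch. II].

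**(P3)** Let $A,B$ be positive semidefinite, and let $A_0$ be the compression of $A$ to $\ker B$. As $\kappa\to\infty$, block inversion gives
$$(I+A+\kappa B)^{-1}\to(I+A_0)^{-1}\oplus0,$$
while $(A+\kappa B)/\kappa\to B$. By (P2), simple eigenpairs of $A_0$ are therefore limits of simple eigenpairs of $A+\kappa B$. Moreover, if $W$ is a spectral subspace of $A_0$ and $Y\subseteq\operatorname{im}B$ is one of $B$, then $A+\kappa B$ has spectral subspaces converging to $W\oplus Y$.

### C. Preliminaries on paths and trees

The first lemma is the classical neighborliness argument for cyclic polytopes (cf. [8]).

**Lemma 1.** *Let $B$ be the unweighted Laplacian of a tree with $c>q$ nodes, and assume that the tree is a path if $c>2q+1$. Then $B$ has a spectral subspace $Y\perp\mathbf 1$ with $\dim Y\le2q$ and the following property. If $\alpha\perp Y$ has at most $q$ negative entries, then $\mathbf 1^\top\alpha\ge0$, with equality only for $\alpha=0$.*

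*Proof.* If $c\le2q+1$, take $Y=\mathbf 1^\perp$. Then $\alpha$ is constant, and it is nonnegative because $c>q$.

Otherwise, let $\omega_j=\pi(j-\frac12)/c$. For $i=0,\dots,c-1$, the vector $(\cos i\omega_j)_j$ is an eigenvector for the simple eigenvalue $2-2\cos(i\pi/c)$. Let $Y$ be spanned by those with $1\le i\le2q$. Then $Y\oplus\operatorname{span}\mathbf 1$ consists of the polynomials of degree at most $2q$ in $\cos\omega_j$.

Let $F$ index the negative entries of $\alpha$, and set $g_j=\prod_{l\in F}(\cos\omega_j-\cos\omega_l)^2$. The mean $\bar g$ is positive and $g-\bar g\mathbf 1\in Y$. Hence $\bar g\,\mathbf 1^\top\alpha=g^\top\alpha\ge0$. In case of equality, $\alpha$ vanishes outside $F$ and has zero sum, so $\alpha=0$. ∎

The second lemma uses the leaf-by-leaf argument of [12], here with masses.

**Lemma 2.** *Given a tree with positive masses and a node $o$, there are positive weights for which the operator has simple eigenvalues and no eigenvector vanishes at $o$.*

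*Proof.* The case of one node is trivial. Otherwise, choose a leaf $v\ne o$, weight the remaining tree by induction, and give the edge at $v$ weight $\varepsilon$. At $\varepsilon=0$ the positive eigenvalues have the required properties, and these persist for small $\varepsilon$.

The double eigenvalue $0$ splits into $0$, with eigenvector $\mathbf 1$, and one small positive eigenvalue. The eigenspace of the latter converges to the line in $\operatorname{span}\{\mathbf 1,e_v\}$ that is $M$-orthogonal to $\mathbf 1$. This line is not spanned by $e_v$, so its nonzero vectors do not vanish at $o$. ∎

## III. Problem formulation

Let $G$ have $n\ge2$ nodes and let $L\in\mathcal L(G)$. Consider
$$\dot x(t)=-Lx(t),\qquad x(0)=x_0, \tag{1}$$
with the state measured on $[0,T]$, where $T>0$. Following [1], reconstruction is *solvable* for $(x_0,L)$ if no other Laplacian, of any graph on $V$, generates the same trajectory. Define
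$$P=\int_0^Tx(t)x(t)^\top dt,\qquad Q=x_0x_0^\top-x(T)x(T)^\top .$$
By [1], solvability holds if and only if $X=L$ is the only Laplacian satisfying
$$XP+PX=Q. \tag{2}$$

The image of $P$ is the span of the trajectory. It is spanned by the projections of $x_0$ onto the eigenspaces of $L$. Thus $\operatorname{rank}P$, which we also call the rank of the trajectory, is the number of excited modes.

**Definition 1.** The *reconstruction rank* $\rho(G)$ is the minimum of $\operatorname{rank}P$ over all $L\in\mathcal L(G)$ and $x_0$ for which reconstruction is solvable.

**Problem 1.** Find the largest number of edges of a graph with $n$ nodes that can be reconstructed at rank $r$.

**Problem 2.** Decide whether $\rho(G)$ is bounded on connected graphs of bounded degree, and if so, find the order of the best bound.

**Remark 1.** No upper bound can hold for all weights. Suppose that all weights are one, and that three mutually adjacent nodes have the same outside neighbors. The zero-sum vectors on these nodes form a plane inside one eigenspace. This plane contains some $v\ne0$ with $v\perp x_0$, and $L-\varepsilon vv^\top$ is a Laplacian with the same trajectory for small $\varepsilon$. Hence reconstruction fails for every $x_0$.

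## IV. Main results: lower bounds on the rank

We first express solvability in terms of a subspace, and then solve Problem 1.

### A. A subspace condition

Call a symmetric matrix $D$ *admissible* if $D_{ij}\ge0$ for all distinct nonadjacent nodes $i,j$. A subspace $W$ *determines* $G$ if the only admissible $D$ with $DW=\{0\}$ is $D=0$. By (P1), this property is open in $W$.

In the language of rigidity theory, such matrices $D$ are sign-constrained self-stresses, which are dual to the expansive motions of [10]. The next proposition is a reformulation of the criterion in [1].

**Proposition 3.** *Reconstruction is solvable for $(x_0,L)$ if and only if $W=\operatorname{im}P+\operatorname{span}\mathbf 1$ determines $G$.*

*Proof.* A Laplacian $\bar L$ generates the trajectory of (1) exactly when $D=L-\bar L$ vanishes on $W$. This $D$ is admissible. Conversely, if an admissible $D$ vanishes on $W$, then $L-\varepsilon D$ is a Laplacian for small $\varepsilon>0$. ∎

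### B. The maximum number of edges

**Theorem 4.**

*(a) If reconstruction is solvable with $\operatorname{rank}P=r$, then every set of $m\ge r+2$ nodes spans at most $rm-\binom{r+1}{2}-1$ edges.*

*(b) For $2\le r\le n-2$, there is a connected network with $n$ nodes and $rn-\binom{r+1}{2}-1$ edges that can be reconstructed from a trajectory of rank $r$.*

Apart from the final $-1$, part (a) is the usual dimension count of rigidity theory, which also appears in [5], [7]. Part (b) shows that it is attained by eigenvectors of the network, with the edge set unknown.

*Proof.* (a) Let $U$ be the node set. The vectors supported on $U$ and orthogonal to $\operatorname{im}P+\operatorname{span}\mathbf 1$ form a space of dimension at least $m-r-1$. The symmetric matrices with image in this space form a space of dimension at least $\binom{m-r}2\ge1$.

Map each such matrix to its entries on the nonadjacent pairs in $U$. If there are at most $\binom{m-r}2$ such pairs, this map has a nonzero kernel or is bijective. Either way, the space contains a nonzero admissible matrix, contrary to Proposition 3. So $U$ spans at most $\binom m2-\binom{m-r}2-1$ edges, which is the stated number.

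(b) Take $r$ *hubs*, pairwise adjacent except for hubs $1$ and $2$. Add $n-r$ *satellites*, each adjacent to all hubs and to nothing else. This graph has the required number of edges.

Choose distinct numbers $y_j>0$, one per satellite, with sum $r$. Give every edge at satellite $j$ the weight $w_j=y_j/(1+y_j)$. The vector $\phi$ that equals $-1$ on the hubs and $y_j$ at satellite $j$ satisfies $L\phi=r\phi$.

On zero-sum vectors supported on the hubs, $L$ acts as $\sigma I+L_{\rm hub}$. Here $L_{\rm hub}$ is the Laplacian among the hubs and $\sigma=\sum_jw_j<r$. Choose the hub weights small and generic, so that these $r-1$ eigenvalues are distinct and less than $r$. For $r=2$ there is nothing to choose. Let $x_0$ be the sum of $\phi$ and the corresponding $r-1$ eigenvectors. Then $\operatorname{rank}P=r$.

Let $D$ be admissible with $DP=0$ and $D\mathbf 1=0$. Its hub columns are all equal, so
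$$D=\begin{pmatrix}c\,\mathbf 1\mathbf 1^\top&\mathbf 1b^\top\\ b\mathbf 1^\top&H\end{pmatrix},\qquad c=D_{12}\ge0 .$$
From $D\mathbf 1=0$ we get $\mathbf 1^\top H\mathbf 1=r^2c\ge0$. From $D(\phi+\mathbf 1)=0$ we get $Hh=0$, where $h_j=1+y_j$. For any symmetric $H$ and positive $h$ with $Hh=0$, eliminating the diagonal of $H$ gives
$$g^\top Hg=-\sum_{i<j}H_{ij}h_ih_j\Big(\frac{g_i}{h_i}-\frac{g_j}{h_j}\Big)^2\quad\text{for all }g. \tag{3}$$
Take $g=\mathbf 1$. Since the $h_j$ are distinct and $H_{ij}\ge0$ for $i\ne j$, the matrix $H$ is diagonal. Now $Hh=0$ gives $H=0$, and $D\mathbf 1=0$ gives $b=0$ and $c=0$. ∎

**Corollary 5.** *A graph of degeneracy $k$ satisfies $\rho(G)>k/2$. For all $\Delta\ge2$ and $n>\Delta$, some connected graph with $n$ nodes and maximum degree $\Delta$ satisfies $\rho(G)\ge\Delta$.*

*Proof.* Suppose that reconstruction is solvable at rank $r$. Theorem 4(a) implies $r\ge1$. Every set of $m\ge1$ nodes then spans fewer than $rm$ edges, by Theorem 4(a) if $m\ge r+2$ and trivially otherwise. Some set of $m$ nodes spans at least $km/2$ edges, so $r>k/2$.

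For the second claim, delete one edge from the complete graph on $\Delta+1$ nodes and attach a path to one of its ends. If $r\le\Delta-1$, Theorem 4(a) requires two nonadjacent pairs among these $\Delta+1$ nodes. There is only one. ∎

## V. Main results: reconstruction at bounded rank

We now turn to Problem 2. The following observation allows us to work with weighted spanning trees.

**Proposition 6.** *Let $G$ be connected. Suppose that a Laplacian $L_0$ of a spanning subgraph has a spectral subspace $W\ni\mathbf 1$ of dimension $r+1$ that determines $G$. Then every $L$ in a nonempty open subset of $\mathcal L(G)$ can be reconstructed from some trajectory of rank $r$.*

*Proof.* Take any $L\in\mathcal L(G)$ with simple eigenvalues that is sufficiently close to $L_0$. By (P1) and (P2), it has a spectral subspace of dimension $r+1$ that contains $\mathbf 1$ and determines $G$. Let $x_0$ be the sum of its $r$ nonconstant eigenvectors, and apply Proposition 3. ∎

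In particular, $W=\mathbb R^n$ gives rank $n-1$ for every connected graph.

### A. Graphs with a Hamiltonian path

**Theorem 7.** *If $G$ has a Hamiltonian path and degeneracy $k$, then $k/2<\rho(G)\le2k+2$.*

*Proof.* The lower bound is Corollary 5. For the upper bound we may assume $n>k+1$. Let $L_0$ be the unweighted Laplacian of the path. Take $Y$ from Lemma 1 with $q=k+1$, and let $W=Y\oplus\operatorname{span}\mathbf 1$.

Suppose that an admissible $D\ne0$ vanishes on $W$, and let $U$ index its nonzero rows. Some $u\in U$ has at most $k$ neighbors in $U$. By symmetry, row $u$ is supported on $U$, so it has at most $k+1$ negative entries. It has zero sum, so it vanishes by Lemma 1. This contradiction shows that Proposition 6 applies. ∎

### B. General connected graphs

Without a Hamiltonian path, no such explicit eigenvectors are available. Nevertheless, the following holds.

**Theorem 8.** *Let $G$ be connected with maximum degree $\Delta$. There is a nonempty open set of Laplacians $L\in\mathcal L(G)$, each of which admits an initial state $x_0$ such that reconstruction is solvable and $\operatorname{rank}P\le5\Delta$.*

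By Corollary 5, the worst case of $\rho(G)$ thus lies between $\Delta$ and $5\Delta$. Moreover, $\Delta/2<\rho(G)\le5\Delta$ for every connected $\Delta$-regular graph.

The proof splits the nodes into three sets. A weakly attached set $S$ supplies $3\Delta$ slow modes. A very strongly coupled set $C$ separates $S$ from the remainder $R$ and contributes at most $2\Delta$ fast modes. The main difficulty is to weight $R$, which may be arbitrarily large, so that the slow modes reveal all its links. We need two propositions for this purpose. Throughout, $\Delta\ge2$ and $d=3\Delta$.

Consider a connected graph on $\{0,\dots,N\}$ in which all nodes other than $0$ have degree at most $\Delta$. Number the nodes in the order of a breadth-first search from $0$. For $u\ge1$, the *parent* $\operatorname{pa}(u)$ is the smallest neighbor of $u$. Then $\operatorname{pa}(u)<u$, and $\operatorname{pa}$ is nondecreasing.

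The parent edges form a tree. A node $v\ge1$ is a *leaf* if it has no children, and *internal* otherwise. Let $V_v$ consist of $v$ and its descendants, and let $\chi_v$ be the indicator vector of $V_v$. For $\theta\in\mathbb R^N$, define
$$\Gamma=\sum_{v=1}^N\theta_v\chi_v\chi_v^\top .$$
For positive $\theta$, this is the Green's function of the tree grounded at $0$, with weight $1/\theta_v$ on the edge from $v$ to its parent. Finally, for $u\ge1$, define the closed cone
$$K_u=\{\alpha:\ \operatorname{supp}\alpha\subseteq\{0,\dots,u\},\ \ \alpha_j\ge0\text{ for }j\notin\mathcal N[u]\}.$$

**Proposition 9.** *There is a positive vector $\theta$ such that, for every $u\ge1$,*
$$\alpha\in K_u\ \text{ and }\ \alpha^\top\Gamma^i\mathbf 1=0\ \ (0\le i\le d)\quad\Longrightarrow\quad\alpha=0. \tag{4}$$

*Proof.* Define vectors in $\mathbb R^d$, depending polynomially on $\theta$, by
$$\mu_v=(\chi_v^\top\Gamma^i\mathbf 1)_{i=0}^{d-1},\qquad p_j=(e_j^\top\Gamma^i\mathbf 1)_{i=1}^{d}.$$
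Then
$$p_j=\sum_{v\ge1:\ j\in V_v}\theta_v\mu_v, \tag{5}$$
and the equations in (4) read $\sum_j\alpha_j=0$ and $\sum_j\alpha_jp_j=0$.

For a node $u$ with parent $s$, let
$$J_u=\{j:s<j\le u\}\cup\{j<s:\ j\text{ is a leaf}\}.$$
Every $j\in J_u$ has $\operatorname{pa}(j)\le s$. All its proper ancestors are therefore non-leaves numbered at most $s$, and lie outside $J_u$. It follows that the sets $V_j$, $j\in J_u$, are disjoint, and that $V_j$ meets $V_s$ only if $j$ is a child of $s$.

*Step 1: a degenerate choice of $\theta$.* List the leaves in the order of a depth-first traversal of the tree, so that the leaves of each $V_v$ are consecutive. Let $\theta^*_l$ be the position of leaf $l$ in this list, and let $\theta^*_v=0$ for internal $v$. We claim that at $\theta=\theta^*$, for every $u$ with parent $s$,
$$\sum_{j\in J_u}\beta_j\mu_j=a\mu_s\ \text{ and }\ \beta_j\ge0\ \ (j\notin\mathcal N[u])\quad\Longrightarrow\quad\beta=0,\ a=0. \tag{6}$$
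Here $a\in\mathbb R$, and for $s=0$ all terms containing $a$ are omitted.

Set $b=\sum_j\beta_j\chi_j-a\chi_s$. Since $\Gamma$ is diagonal at $\theta^*$, the equation in (6) becomes
$$\mathbf 1^\top b=0,\qquad\sum_{l\text{ leaf}}b_l(\theta^*_l)^i=0\quad(1\le i\le d-1). \tag{7}$$

We cut the list of leaves into intervals on which $b$ does not change sign. First let $s\ge1$. Since $s$ has at most $\Delta-1$ children, $\Delta$ cuts separate their subtrees from each other and from the rest. At most $\Delta-1$ further members of $J_u$ are neighbors of $u$, and two cuts isolate the subtree of each. On each isolated subtree $b$ is constant, and on all remaining leaves it is nonnegative. This uses at most $3\Delta-2=d-2$ cuts. If $s=0$, then $|J_u\cap\mathcal N[u]|\le\Delta$, so $2\Delta\le d-2$ cuts suffice.

Hence there is a polynomial $g$ of degree at most $d-2$ with $g(\theta_l^*)\neq0$ and $b_lg(\theta^*_l)\ge0$ for every leaf $l$. By (7), $\sum_lb_l\theta_l^*g(\theta_l^*)=0$, so $b$ vanishes on all leaves.

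Each $V_j$ contains a leaf. For $s=0$ this gives $\beta=0$. For $s\ge1$ it gives $\beta_j=a$ for the children of $s$ in $J_u$, and $\beta_j=0$ for the other members. Then $b$ is $-a$ times the indicator vector of a set containing $s$, and $\mathbf 1^\top b=0$ forces $a=0$. This proves (6).

By (P1), there is an open neighborhood $\Omega$ of $\theta^*$ on which (6) holds for all $u$.

*Step 2: making $\theta$ positive.* Starting at $\theta^*$, we process the internal nodes $s$ in decreasing order. Just before $s$ is processed, the following will hold:

- $\theta\in\Omega$;
- $\theta_v=0$ for internal $v\le s$, and $\theta_v>0$ for all other $v$;
- (4) holds for all $u$ with $\operatorname{pa}(u)>s$.

These conditions hold initially. Now set $\theta_s=\varepsilon>0$. For small $\varepsilon$ we remain in $\Omega$, and the established cases of (4) persist by (P1). It remains to prove (4) for each child $u$ of $s$.

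The set $\{0,\dots,u\}$ consists of $J_u$, the node $s$, and the set $Z$ of non-leaves smaller than $s$. By (5), $p_j=0$ for $j\in Z$ and $p_s=\varepsilon\mu_s$. Any $\alpha$ satisfying the hypothesis of (4) therefore obeys
$$\sum_{j\in J_u}\alpha_j(p_j-p_s)=a\mu_s,\qquad a:=\varepsilon\sum_{j\in Z}\alpha_j. \tag{8}$$

Regard the first equation as a linear system in the unknowns $(\alpha_j)_{j\in J_u}$ and $a$. Its coefficients are continuous in $\varepsilon$. At $\varepsilon=0$, (5) gives $p_j-p_s=\theta_j\mu_j$ with $\theta_j>0$. By (6) and (P1), for all small $\varepsilon$ the only solution with the required signs is zero.

Hence $\alpha$ vanishes on $J_u$, and $\sum_{j\in Z}\alpha_j=0$. Since $s$ is the smallest neighbor of $u$, the entries of $\alpha$ on $Z$ are nonnegative, so they vanish. Finally, $\sum_j\alpha_j=0$ gives $\alpha_s=0$.

Once all internal nodes are processed, $\theta$ is positive and lies in $\Omega$. If $\operatorname{pa}(u)=0$, then $p_0=0$ and $p_j=\theta_j\mu_j$ for $1\le j\le u$. In this remaining case (4) follows directly from (6). ∎

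The vectors $\Gamma^i\mathbf 1$ need not span an invariant subspace. We next obtain them as limits of combinations of $d+1$ eigenvectors.

Extend the graph above by a set $S$ of $d$ nodes, none adjacent to $R=\{1,\dots,N\}$, and assume that the resulting graph $G'$ is connected. Node $0$ has an arbitrary positive mass, and all other masses are one. We regard each $K_u$ as a cone of vectors on $G'$ that vanish on $S$, and define
$$K_S=\{\alpha:\alpha_j\ge0\text{ for }j\notin S\}.$$

**Proposition 10.** *There is a positively weighted spanning tree of $G'$ whose operator has a spectral subspace $W'\ni\mathbf 1$ of dimension $d+1$, such that $W'^\perp$ meets each of $K_S,K_1,\dots,K_N$ only in $0$.*

*Proof.* Let $L_R$ be the Laplacian of the breadth-first tree with the weights $1/\theta_v$ from Proposition 9. Let $L_S$ be the Laplacian of a spanning tree on $S\cup\{0\}$, weighted by Lemma 2 with $o=0$ for the masses obtained by contracting $R\cup\{0\}$.

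Consider $M^{-1}(L_S+\kappa L_R)$ as $\kappa\to\infty$. By (P3), its smallest eigenvalues $\lambda_0,\dots,\lambda_d$ converge to distinct limits. For large $\kappa$, their eigenvectors $\phi_0,\dots,\phi_d$ can be scaled to equal one at node $0$. Let $W'$ be their span.

The space $W'$ converges to the space of vectors that are constant on $R\cup\{0\}$. A vector orthogonal to this limit vanishes on $S$ and has zero sum. If it lies in $K_S$, it is zero. By (P1), the claim for $K_S$ holds for large $\kappa$.

Let $\psi_m$ be the restriction of $\phi_m$ to $R\cup\{0\}$. Summing the eigenvalue equation over $V_v$ gives
$$\frac{\kappa}{\theta_v}\big(\psi_m(v)-\psi_m(\operatorname{pa}(v))\big)=\lambda_m\chi_v^\top\psi_m .$$
Adding these increments along the path from $0$ yields $\psi_m=\mathbf 1+(\lambda_m/\kappa)\Gamma\psi_m$. Thus, for large $\kappa$,
$$\psi_m=\sum_{l\ge0}(\lambda_m/\kappa)^l\,\Gamma^l\mathbf 1 .$$

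Choose $c_{im}$ such that $\sum_mc_{im}\lambda_m^l=\delta_{il}$ for $0\le i,l\le d$. These coefficients stay bounded, because the Vandermonde matrix converges to an invertible one. Therefore
$$\kappa^i\sum_{m=0}^dc_{im}\psi_m=\Gamma^i\mathbf 1+O(\kappa^{i-d-1}),\qquad0\le i\le d.$$
Every $\alpha\in K_u\cap W'^\perp$ is orthogonal to the left-hand sides. By (4) and (P1), it is zero when $\kappa$ is large. ∎

*Proof of Theorem 8.* If $n\le5\Delta+1$, apply Proposition 6 with $W=\mathbb R^n$. Assume from now on that $n>5\Delta+1$, so that $\Delta\ge2$.

*Step 1: the partition.* We use a standard property of depth-first search (see, e.g., [13]). Stop a depth-first search of $G$ as soon as $d$ nodes have been completely explored. Let $S$ be the set of these nodes, $C$ the stack, and $R$ the set of unvisited nodes. Then $C$ is spanned by a nonempty path, and no edge joins $S$ and $R$.

If $|C|\le\Delta$, move nodes of $R$ that are adjacent to $C$ into $C$, one at a time, until $|C|=\Delta+1$. This is possible because $G$ is connected and $n-d>\Delta$. In either case, $C$ has a spanning tree to which Lemma 1 applies with $q=\Delta$. Let $B$ and $Y$ be the Laplacian and subspace of that lemma, extended by zero outside $C$.

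*Step 2: the weights.* Contract $C$ to a node $0$ of mass $|C|$, number $R$ in breadth-first order, and apply Proposition 10. Lift the resulting tree to $G$ by replacing each edge $\{0,j\}$ with one edge between $C$ and $j$ of the same weight. Call the resulting Laplacian $A$.

Regard $W'$ as a space of vectors on $V$ that are constant on $C$, and let $W=W'\oplus Y$. Then $\dim W\le5\Delta+1$. The matrix $A+\kappa B$ is the Laplacian of a spanning tree of $G$. By (P3), it has spectral subspaces containing $\mathbf 1$ that converge to $W$ as $\kappa\to\infty$. By (P1) and Proposition 6, it suffices to show that $W$ determines $G$.

*Step 3: uniqueness.* Let $D$ be admissible and vanish on $W$. Consider a row $\alpha$ of $D$ whose index lies outside $C$. Let $\alpha'$ be obtained by replacing the entries on $C$ with their sum $\alpha'_0$. Then $\alpha'\perp W'$ on the contracted graph. Furthermore, $\alpha\perp Y$, and $\alpha$ has at most $\Delta$ negative entries on $C$. Lemma 1 gives
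$$\alpha'_0\ge0,\qquad\text{and}\qquad\alpha'=0\ \Longrightarrow\ \alpha=0. \tag{9}$$

For a row indexed by $S$ we have $\alpha'\in K_S$, by (9) and because no edge joins $S$ and $R$. By Proposition 10 and (9), these rows vanish. So do the corresponding columns.

Next take $u=N,N-1,\dots,1$ in turn. When $u$ is reached, the columns indexed by $S$ and by $u+1,\dots,N$ are zero. Row $u$ therefore has $\alpha'\in K_u$, so it vanishes together with column $u$.

The set $U$ of indices of nonzero rows is now contained in $C$. If $U$ is nonempty, then by connectivity some $u\in U$ has a neighbor outside $U$. Row $u$ is supported on $U$, so it has at most $\Delta$ negative entries, counting the diagonal one. It has zero sum and is orthogonal to $Y$, so it vanishes by Lemma 1. This is a contradiction, and hence $D=0$. ∎

### C. Sampled measurements and nearby initial states

The sampled method of [1] uses at least $n+1$ samples. For the networks and initial states of Theorem 8, $5\Delta+1$ samples suffice. In addition, (2) stays uniformly well posed for nearby initial states, even though $P$ is then singular or nearly so.

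**Corollary 11.** *Let $(x_0,L)$ be as in Theorem 8.*

*(a) For every $\tau>0$, the samples $x(0),x(\tau),\dots,x(5\Delta\tau)$ determine $L$ among all Laplacians.*

*(b) There is a constant $c$, depending on $(x_0,L)$ and $T$, such that*
$$\|X-L'\|\le c\,\|XP'+P'X-Q'\|$$
*for every Laplacian $X$ and every $(x_0',L')\in\mathbb R^n\times\mathcal L(G)$ near $(x_0,L)$, with data matrices $P',Q'$.*

*Proof.* (a) By a Vandermonde argument, the first $5\Delta$ samples span $\operatorname{im}P$. If $\bar L$ produces the same samples, then $e^{-\bar L\tau}$ and $e^{-L\tau}$ agree on $\operatorname{im}P$. This space is spanned by eigenvectors of $L$. Since $\bar L$ is symmetric, it has the same eigenpairs there. Solvability gives $\bar L=L$.

(b) The matrix $D=L'-X$ is admissible, $D\mathbf 1=0$, and the residual equals $-(DP'+P'D)$. If $DP+PD=0$, then $\operatorname{tr}(DPD)=0$, so $DP=0$, and $D=0$ by Proposition 3. By compactness, $\|DP+PD\|$ has a positive minimum over all admissible $D$ of unit norm with $D\mathbf 1=0$. Half of this minimum remains a lower bound for $P'$ near $P$. ∎

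## VI. Illustrative example

We return to the star considered in [1], now with any number $n-1\ge2$ of leaves and arbitrary distinct weights $w_j>0$. An eigenvector with eigenvalue $\lambda>0$ cannot vanish at the center, since it would then be supported on one leaf and have zero sum. The eigenvalues are therefore simple. Scaled to one at the center, the eigenvector equals $1-\lambda/(\lambda-w_j)$ at leaf $j$.

Let $x_0$ excite the largest eigenvalue $\lambda_*$, which exceeds every $w_j$, and one other positive eigenvalue $\lambda$. Let $D$ be admissible with $DP=0$ and $D\mathbf 1=0$, and let $H$ be its block on the leaves. Then $Hh=Hg=0$, where
$$h_j=\frac1{\lambda_*-w_j}>0,\qquad g_j=\frac1{\lambda-w_j}.$$
The ratios $g_j/h_j$ are distinct, so (3) shows that $H$ is diagonal. Hence $H=0$, and $D\mathbf 1=0$ gives $D=0$.

Thus (2) identifies every such star from a trajectory of rank two. Rank one is excluded by Theorem 4(a). For $n=100$, the symmetric solutions of (2) with zero row sums form an affine space of dimension $\binom{98}{2}=4753$, and exactly one of them is a Laplacian.

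## VII. Conclusions

We have quantified how far positivity of the weights relaxes the observability condition for topology reconstruction. On every connected graph of maximum degree $\Delta$, suitable weights and initial states permit reconstruction at rank at most $5\Delta$, and this order cannot be improved. For $2\le r\le n-2$, we also found the exact maximum number of edges that can be reconstructed at rank $r$.

The weights in Theorem 8 lie on widely separated scales, and we do not claim that the constant in Corollary 11 is independent of $n$. Theorem 7 and the star example suggest that the maximum degree might be replaceable by the degeneracy for all connected graphs. This remains open.

## References

[1] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Topology reconstruction of dynamical networks via constrained Lyapunov equations," arXiv:1706.09709, 2017.

[2] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, pp. 215–233, 2007.

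[3] M. T. Angulo, J. A. Moreno, A.-L. Barabási, and Y.-Y. Liu, "Fundamental limitations of network reconstruction," arXiv:1508.03559, 2015.

[4] M. Sharf and D. Zelazo, "Network identification for diffusively-coupled systems with minimal time complexity," arXiv:1903.04923, 2019.

[5] N. Rin, I. Shames, I. R. Petersen, and E. L. Ratnam, "Data requirements for electric grid topology and admittance estimation," arXiv:2605.00404, 2026.

[6] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," arXiv:1608.03008, 2016.

[7] C. Babecki, S. Steinerberger, and R. R. Thomas, "Spectrahedral geometry of graph sparsifiers," arXiv:2306.06204, 2023.

[8] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, pp. 9446–9451, 2005.

[9] C. Babecki and D. Shiroma, "Eigenpolytope universality and graphical designs," arXiv:2209.06349, 2022.

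[10] G. Rote, F. Santos, and I. Streinu, "Expansive motions and the polytope of pointed pseudo-triangulations," arXiv:math/0206027, 2002.

[11] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1995.

[12] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," arXiv:1704.01677, 2017.

[13] M. Krivelevich and B. Sudakov, "The phase transition in random graphs: A simple proof," *Random Structures & Algorithms*, vol. 43, pp. 131–138, 2013.
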